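# A Shielded Reduction for Adversarially Robust Reinforcement Learning under Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Roch, Atia and Wang (2025) reduced distributionally robust reinforcement learning (RL) under average reward to discounted RL. They hypothesized that the same is possible when an adversary perturbs the agent's observations. We settle this question for agents and adversaries with memory. Plain discounting fails at every discount factor, but discounting succeeds once a *shield* forbids actions that risk an irrecoverable loss of information. **Reduction:** If the hidden chain is irreducible and the initial state is known, then for arbitrary attack sets the average reward game has a saddle point and a finite span $\mathcal H$. The shielded problem with discount factor $1-\epsilon/\mathcal H$ yields an $\epsilon$-optimal policy. **Data efficiency:** Once the transition supports are identified, $\tilde\Theta(S\mathcal H/\epsilon^2)$ samples per state-action pair are necessary and sufficient, without knowledge of $\mathcal H$. **Sharpness:** Attacks on a chain that mixes in two steps can simulate finite games of arbitrary chain structure. Consequently, the reduction fails for unichain models, and no elementary function of the mixing time and the model size bounds the sample complexity.

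## 1. Introduction

A trained policy can fail at deployment because the dynamics have changed, or because its observations have been corrupted. Distributionally robust RL addresses the first failure (Iyengar, 2005). State-adversarial Markov decision processes (MDPs) address the second (Zhang et al., 2020). For systems that run indefinitely, the natural objective in both cases is the worst-case average reward.

For distributional robustness, Roch et al. (2025) showed that this objective can be optimized with discounted methods. Under a unichain assumption, it suffices to take the discount factor $1-\epsilon/\mathcal H$, where $\mathcal H$ is a robust bias span. In their Section 14.1, on the basis of an experiment, they hypothesized that the reduction extends to observation attacks.

The extension faces a basic obstacle. An attacked agent must use its memory to infer the state, so it plays a stochastic game against a better informed opponent. In such games the discounted values need not converge (Ziliotto, 2016). Even without an opponent, the long-run value cannot be approximated in general (Madani et al., 2003). Positive results typically assume that the informed player controls the dynamics, or that the beliefs themselves reset. Neither is guaranteed under observation attacks. Our contributions are as follows.

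**A reduction for arbitrary observation attacks:** Assume that the hidden chain is irreducible and that the initial state is known. We prove that the discounted values converge, that both players have optimal strategies, and that the agent can keep its regret bounded. We then reduce the average reward problem to shielded discounted problems. The adversary may attack the observations and the transitions together.

**Minimax sample complexity:** We give a model-based algorithm that needs $\tilde{\mathcal O}(S^2A\mathcal H/\epsilon^2)$ samples, apart from the cost of identifying the transition supports. A matching lower bound holds when all state-action pairs are sampled equally.

**Limits of the reduction:** We embed games of arbitrary chain structure in attacked MDPs that mix in two steps. This shows that irreducibility cannot be weakened to the unichain condition, and that $\mathcal H$ cannot be replaced by a mixing time.

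## 2. Preliminaries and Problem Formulation

**Attacked MDPs.** A model has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$, with $S=|\mathcal S|$ and $A=|\mathcal A|$. It also has a reward $r:\mathcal S\times\mathcal A\to[0,1]$, nonempty attack sets $B(s)\subseteq\mathcal O$, and nonempty compact uncertainty sets $\mathcal P_s^a\subseteq\Delta(\mathcal S)$. At time $t$:

1. The adversary, who sees the whole past and may randomize, displays $o_t\in B(s_t)$.
2. The agent draws $a_t\sim\pi(\cdot\mid o_0,a_0,\dots,o_t)$ and earns the unobserved reward $r_t=r(s_t,a_t)$.
3. The adversary selects $p\in\mathcal P_{s_t}^{a_t}$, and $s_{t+1}\sim p$.

The model is a *pure attack model* if $\mathcal P=\prod_{s,a}\mathcal P_s^a$ consists of one kernel $\mathsf P$. We write $\mathrm{succ}(s,a)$ for the union of the supports of the members of $\mathcal P_s^a$.

The set of policies is compact in the product topology. By Kuhn's theorem, it also represents all policies that use private random memory. We write $\pi^{oa}$ for the continuation of $\pi$ after a first observation $o$ and action $a$.

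**Discounted reward.** Let $V_\gamma^\pi(s)=\inf_\nu\mathbb E_s^{\pi,\nu}\sum_t\gamma^tr_t$, where $\nu$ ranges over adversaries. This is continuous in $\pi$. Against a fixed policy the adversary faces a discounted MDP, so

$$V_\gamma^\pi(s)=\min_{o\in B(s)}\sum_a\pi(a\mid o)\Big[r(s,a)+\gamma\min_{p\in\mathcal P_s^a}pV_\gamma^{\pi^{oa}}\Big].\tag{1}$$

Put $V_\gamma^*(s)=\max_\pi V_\gamma^\pi(s)$ and $U_\gamma=(1-\gamma)\max_sV_\gamma^*(s)$.

**Average reward.** Let

$$g^\pi(s)=\inf_\nu\liminf_{T\to\infty}\frac1T\,\mathbb E_s^{\pi,\nu}\sum_{t<T}r_t,$$

and define $\bar g^\pi(s)$ in the same way with $\limsup$. Put $g^*(s)=\sup_\pi g^\pi(s)$ and $g^*=\max_sg^*(s)$. The optimizing policy may depend on $s$, which means that the initial state is known.

**Remark 2.1.** Zhang et al. (2020) take $\mathcal O=\mathcal S$ and $s\in B(s)$. All our counterexamples can be put in that form. Each admits an onto map $\chi:\mathcal S\to\mathcal O$ with $\chi(s)\in B(s)$, and we may replace $B(s)$ by $\chi^{-1}(B(s))$. The two models are equivalent, since the agent can apply $\chi$ and the adversary can use a fixed right inverse of $\chi$.

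## 3. Reduction Framework for Attacked MDPs

We place one assumption on the dynamics and none on the attack sets.

**Assumption 3.1.** For some $\mathsf P\in\mathcal P$, every map $f:\mathcal S\to\mathcal A$ induces an irreducible Markov chain.

Even under this assumption, the reduction cannot be used unchanged.

**Proposition 3.2.** *There is a pure attack model with 12 states that satisfies Assumption 3.1 and has the following property. For every $s$ we have $g^*(s)\ge3/4$. Yet for every $\gamma\in(0,1)$, every policy attaining $V_\gamma^*(s)$ has $\bar g^\pi(s)\le5/8$.*

In this example the agent holds information that it can keep forever but can never recover. A discounted agent accepts small risks of losing it, and eventually does. We therefore track what the agent knows with certainty.

Suppose that the state is known to lie in $C$. After an observation $o\in B(C):=\bigcup_{s\in C}B(s)$ and an action $a$, the next state lies in

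$$\Phi(C,o,a)=\bigcup\{\mathrm{succ}(s,a):s\in C,\ o\in B(s)\}.$$

The *knowledge sets* of a play are given by $C_{t+1}=\Phi(C_t,o_t,a_t)$.

**Definition 3.3.** A *shield* is a nonempty family $\mathcal G$ of nonempty subsets of $\mathcal S$ with two properties:

- It is closed under taking nonempty subsets.
- For all $C\in\mathcal G$ and $o\in B(C)$, some action $a$ has $\Phi(C,o,a)\in\mathcal G$. Such actions are *allowed*.

A policy is *safe from $C$* if it uses only allowed actions in every play with $s_0\in C_0=C$. A *plan* is a shield together with a policy $\pi_C$, safe from $C$, for each $C\in\mathcal G$. Its *level* is

$$\ell_\gamma=\min_{C\in\mathcal G}\min_{s\in C}V_\gamma^{\pi_C}(s).$$

Let $\ell_\gamma^*$ be the largest level of any plan. A plan is *$\epsilon_\gamma$-optimal* if $\ell_\gamma\ge\ell_\gamma^*-\epsilon_\gamma$.

Finding such a plan amounts to solving finitely many discounted problems in which some actions are masked.

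A plan is executed by its *restart policy*. This policy starts with $C_0=\{s_0\}$ and follows $\pi_{C_0}$. After each step $t$, with probability $1-\gamma$, it discards its current policy and starts $\pi_{C_{t+1}}$ afresh.

**Definition 3.4.** The *regret* of $\pi$ at $s$ is

$$D^\pi(s)=\sup_{\nu,\tau}\mathbb E_s^{\pi,\nu}\sum_{t<\tau}(g^*-r_t)\in[0,\infty].$$

Here $\tau$ ranges over bounded stopping times, with $\{\tau=t\}$ determined by the full history through $s_t$. Let $\mathcal G^*$ be the family of nonempty sets on which some single policy has finite regret. The *span* of the model is

$$\mathcal H=\max_{C\in\mathcal G^*}\min_\pi\max_{s\in C}D^\pi(s).$$

It is part of the next theorem that $\mathcal G^*$ is nonempty.

**Theorem 3.5 (Reduction Framework).** *Under Assumption 3.1, the following hold for every initial state $s$.*

*(i) $g^*(s)=g^*=\lim_{\gamma\to1}(1-\gamma)V_\gamma^*(s)$.*

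*(ii) The span $\mathcal H$ is finite. Some policy has $\mathbb E\sum_{t<T}r_t\ge Tg^*-\mathcal H$ for all $T$ and all adversaries. Some adversary has $\limsup_T\frac1T\mathbb E\sum_{t<T}r_t\le g^*$ against all policies.*

*(iii) For every $\gamma$, the restart policy $\hat\pi$ of any $\epsilon_\gamma$-optimal plan satisfies*

$$g^*-g^{\hat\pi}(s)\le(1-\gamma)(\mathcal H+\epsilon_\gamma).$$

*In particular, for $0<\epsilon<\mathcal H$ and $\gamma=1-\epsilon/\mathcal H$, the loss is at most $(1+\epsilon_\gamma/\mathcal H)\epsilon$.*

The proof is in Section 9 and has three steps. A limit of discount-optimal policies, started from the best state, has zero regret. Finite regret is inherited along every history of positive probability, so $\mathcal G^*$ is a shield. Irreducibility then forces every shield to contain every singleton.

**Remark 3.6.** Without attacks, suppose that $(g^*,h)$ solves the robust Bellman equation. By optional stopping, the greedy policy has regret at most $\mathbf{Sp}(h)=\max h-\min h$ at every state. Hence $\mathcal H\le\mathbf{Sp}(h)$, and part (iii) has the form of Theorem 3.4 of Roch et al. (2025).

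**Remark 3.7.** The proof shows that $(1-\gamma)\ell_\gamma^*\le g^*\le U_\gamma$, and that both bounds converge to $g^*$. One can therefore increase $\gamma$ until the bounds are close, without knowing $\mathcal H$. For finite uncertainty sets and rational data, both bounds can be approximated by solving truncated finite games. Thus $g^*$ is computable to any accuracy.

## 4. Sample Complexity under Observation Attacks

Consider a pure attack model in which $B$ and $r$ are known and $\mathsf P$ is not. As in Roch et al. (2025), a generative model supplies $N$ samples from each $\mathsf P_s^a$. Let $p_{\min}$ be the smallest positive entry of $\mathsf P$, and let $\mathrm{He}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

The algorithm treats statistical error as distributional uncertainty, which Theorem 3.5 permits.

**Algorithm 1** Model-based shielded reduction

1. Form the empirical kernel $\hat{\mathsf P}$, and set $\rho=\big(S\log(N+1)+\log(2SA/\delta)\big)/N$.
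2. Set $\hat{\mathcal P}_s^a=\{q:\operatorname{supp}q\subseteq\operatorname{supp}\hat{\mathsf P}_s^a,\ \mathrm{He}^2(q,\hat{\mathsf P}_s^a)\le\rho\}$.
3. For $T=2,4,8,\dots$ up to $N$, set $\gamma_T=\frac{T-1}{T+1}$. In the model with uncertainty set $\hat{\mathcal P}$, compute a plan and a lower bound $\hat\ell_T$ on its level such that $\hat\ell_T\ge\ell^*_{\gamma_T}-1$.
4. Output the restart policy of the plan that maximizes $(1-\gamma_T)\hat\ell_T$.

**Theorem 4.1.** *Let Assumption 3.1 hold, let $\epsilon,\delta\in(0,1)$, and put $H=\max\{\mathcal H,1\}$. Suppose that*

$$N\ge\frac{960H}{\epsilon^2}\Big(S\log(N+1)+\log\frac{2SA}\delta\Big)\qquad\text{and}\qquad N\ge\frac1{p_{\min}}\log\frac{2S^2A}\delta.$$

*Then, with probability at least $1-\delta$, the output of Algorithm 1 is $\epsilon$-optimal from every initial state.*

The second condition serves only to identify the supports. It can be dropped if they are known and used in line 2.

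**Theorem 4.2.** *There is a universal $c>0$ with the following property. Let $S\ge8$ be a multiple of 4, and let $A\ge2$, $H\ge5$ and $\epsilon\le1/100$. Consider the pure attack models of this size that satisfy Assumption 3.1, $\mathcal H\le H$ and $p_{\min}\ge1/(SH)$. A learner that is $\epsilon$-optimal with probability at least $3/4$ on all of them needs $N\ge cSH/\epsilon^2$, even if it knows the supports.*

For this class and sampling protocol, the total sample complexity is therefore $\tilde\Theta(S^2AH/\epsilon^2)$. This is $S$ times the rate for fully observed MDPs (Zurek & Chen, 2023).

**Remark 4.3.** The span bounds the regret only when a policy starts. The regret of its continuations can be unbounded, so there is no bounded bias function to use in the usual variance argument. Lemma 10.1 replaces the bias by a concave function of a discounted regret.

## 5. Limits of the Reduction

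One might expect fast mixing to make an attacked MDP simple. The next theorem shows that it does not.

Call a model a *finite game* if its attack sets are singletons, its uncertainty sets are finite, and its rewards lie in $[1/2,1]$. Its chain structure is arbitrary.

**Theorem 5.1 (Simulation).** *From any finite game $\Gamma$ with states $K$, one can construct a pure attack model $M(\Gamma)$ with the following properties. Its states form a closed set $\mathcal S$, together with entry states $\mathrm{in}_k$, $k\in K$, that lead into $\mathcal S$.*

*(i) From any state and under any policy, even one that sees the state, $\Pr(s_2=s')\ge1/(2|\mathcal S|)$ for all $s'\in\mathcal S$.*

*(ii) With $\beta=\gamma/(2-\gamma)$, we have $V_\gamma^*(\mathrm{in}_k)=\beta V^*_{\beta,\Gamma}(k)$.*

*(iii) $\frac12\sup_\varphi g_\Gamma^\varphi(k)\le g^*(\mathrm{in}_k)\le\frac12\sup_\varphi\bar g_\Gamma^\varphi(k)$.*

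By (i), every stationary policy on the true states is unichain, and its bias span is at most $\sum_{t\ge0}2^{-\lfloor t/2\rfloor}=4$. So $M(\Gamma)$ meets the assumption of Roch et al. (2025), with their span parameter at most 4. Its restriction to $\mathcal S$ satisfies Assumption 3.1.

**Theorem 5.2 (The unichain condition is not enough).** *One of the models $M(\Gamma)$ has a state $s_0$ with*

$$g^*(s_0)=\frac14\qquad\text{and}\qquad\liminf_{\gamma\to1}(1-\gamma)V_\gamma^*(s_0)\ge\frac38.$$

*Moreover, no algorithm approximates $g^*(s_0)$ within $1/10$ for all such models with rational data and all $s_0$.*

An entry state merely draws a hidden initial state in $\mathcal S$. Hence Theorem 3.5(i) also fails for irreducible models whose initial state is random and hidden.

Without attacks, the span can be replaced by a mixing time (Roch et al., 2025, Remark 3.3). This too is false under attacks. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

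**Theorem 5.3 (Mixing does not bound the sample complexity).** *For every $n\ge3$ there are two pure attack models with $\mathcal O(n^{13})$ states and actions that differ only in the values of the positive entries of $\mathsf P$. Both satisfy Assumption 3.1, the mixing property of Theorem 5.1(i), and $p_{\min}\ge1/S$. From a suitable known initial state, any learner that is $\frac1{500}$-optimal with probability at least $2/3$ in both models needs at least $\mathrm{tow}(n)$ samples, even if it samples adaptively.*

## 6. Related Work

### 6.1. Comparison with Prior Art

The reduction of Roch et al. (2025) assumes that the state is observed. So do its successors, which give minimax rates for total variation sets (Yang et al., 2026), guarantees under weak communication (Lu et al., 2026), and a multichain Bellman theory (Wang & Atia, 2026). Kaplowitz et al. (2026) study state-adversarial MDPs with history-dependent policies, under discounting.

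If both players are memoryless, each pair of strategies induces a stationary policy on the true states. A uniform bound on the bias spans then gives a reduction immediately. That benchmark is weaker than ours, since it prevents the agent from using past observations.

The closest existence theorem is due to Chatterjee et al. (2026). They prove that the uniform value exists and can be approximated in games with symmetric information whose *beliefs* satisfy a Doeblin condition. They also show by example that a weaker ergodicity condition does not suffice. Theorem 3.5 concerns asymmetric information and constrains only the hidden chain. It covers models, such as that of Proposition 3.2, in which beliefs need never forget their starting point.

### 6.2. Other Related Work

**Games with hidden states.** The uniform value exists for partially observed MDPs (Rosenberg et al., 2002) and for games whose informed player controls the transitions (Renault, 2012). Here the uninformed player controls the transitions, alone or jointly with its opponent. We know of no earlier existence theorem that covers this case with arbitrary attack sets.

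**Sources of the techniques.** Knowledge sets go back to Reif (1984). Shields were introduced to enforce given safety requirements (Alshiekh et al., 2018), also on belief supports (Junges et al., 2021). Here the reward determines the shield. The use of a best initial state in Lemma 9.2 resembles an argument for nonexpansive maps (Gaubert & Gunawardena, 2004). Choosing the discount factor by the best lower confidence bound follows Zurek & Chen (2025).

Kaijser (1975) observed that the filter of an ergodic chain can retain information forever. Our simulation combines this with the manipulation detection codes of Cramer et al. (2008). The game in Section 14 iterates a trade-off between waiting and risk of the kind used by Ziliotto (2016).

## 7. Conclusion

Average reward RL under observation attacks reduces to discounted RL when the hidden chain is irreducible, the initial state is known, and the discounted problem is shielded. The span $\mathcal H$ governs both the required horizon and the sample complexity. Each of the three conditions is needed. We do not claim computational efficiency, since a shield can contain exponentially many sets. Compact representations of shields remain an open problem.

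# Appendix

## 8. Proof of Proposition 3.2

A state consists of four bits $(z,u,c,x)$ with $(c,x)\ne(1,0)$. The only possible observation is $(u,c)$. An action consists of two bits $(\hat z,j)$, and the reward is $\frac34\mathbf 1\{\hat z=z\}+\frac14j$. The next state is generated with independent fair coins:

- $u'$ and $c'$ are fair coins.
- If $c'=1$, then $x'=1$. Otherwise $x'$ is $x$ times a fair coin.
- If $j=x=1$, then $z'$ is a fair coin, and we call the step a *loss*. Otherwise $z'=z\oplus u'$.

Under any policy, every state can be reached in two steps. Indeed, $c_1=1$ permits every value of $(c_2,x_2)$, the bit $z_1$ can take either value, and $z_2=z_1\oplus u_2$ is always possible. So Assumption 3.1 holds. An agent that always takes $j=0$ tracks $z$ exactly and earns $3/4$.

Fix $\gamma$, and choose $m$ with $2^{-m}/(1-\gamma)<1/4$. The process $(u,c,x)$ does not depend on the actions. After any history whose last $m$ transitions had $c'=0$, the conditional probability of $x=1$ is at most $2^{-m}$.

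Suppose that a policy takes $j=0$ at such a history with positive probability. Change this choice to $j=1$, and then continue as before. The change gains $1/4$ immediately and costs at most $2^{-m}/(1-\gamma)$ later. So an optimal policy takes $j=1$ at all such histories.

Almost surely, $x$ at some point remains 1 through $m$ consecutive transitions with $c'=0$, and a loss follows. From then on, $z$ is a fair coin given the agent's history. The expected reward per step is then at most $3/8+1/4=5/8$. ∎

## 9. Proof of Theorem 3.5

We prove five lemmas. Only Lemma 9.4 uses Assumption 3.1.

**Lemma 9.1.** *For all $\pi$, $s$ and $\gamma$, some adversary ensures $\mathbb E\sum_{t<T}r_t\le TU_\gamma+\frac1{1-\gamma}$ for all $T$. Hence $g^*\le U_\gamma$.*

*Proof.* Let $W_t$ be the discounted value at $s_t$ of the current continuation of $\pi$. Let the adversary attain the minima in (1) at each step. Then $\mathbb EW_t=\mathbb Er_t+\gamma\mathbb EW_{t+1}$, so

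$$\sum_{t<T}\mathbb Er_t=W_0-\mathbb EW_T+(1-\gamma)\sum_{t=1}^T\mathbb EW_t.$$

The claim follows from $0\le(1-\gamma)W_t\le U_\gamma\le1$. ∎

**Lemma 9.2.** *As $\gamma\to1$, $U_\gamma\to g^*$. Moreover, $D^\pi(s^\circ)=0$ for some $\pi$ and $s^\circ$.*

*Proof.* Let $u=\limsup_{\gamma\to1}U_\gamma$. By compactness, there are $\gamma_n\to1$, a state $s^\circ$, and policies $\pi_n\to\pi$ such that $U_{\gamma_n}\to u$ and

$$V_{\gamma_n}^{\pi_n}(s^\circ)=M_n:=U_{\gamma_n}/(1-\gamma_n).$$

Fix an adversary $\nu$ and a bounded stopping time $\tau$. The adversary may follow $\nu$ until $\tau$ and then respond optimally to the continuation of $\pi_n$. No policy has value above $M_n$ at any state. Therefore

$$M_n\le\mathbb E^{\pi_n,\nu}_{s^\circ}\Big[\sum_{t<\tau}\gamma_n^tr_t+\gamma_n^\tau M_n\Big].$$

Since $(1-\gamma_n^\tau)M_n=\sum_{t<\tau}\gamma_n^tU_{\gamma_n}$, this says that

$$\mathbb E^{\pi_n,\nu}_{s^\circ}\sum_{t<\tau}\gamma_n^t(U_{\gamma_n}-r_t)\le0.$$

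As $\tau$ is bounded, the left side is a polynomial in $\gamma_n$, $U_{\gamma_n}$ and finitely many action probabilities. Taking the limit gives

$$\mathbb E_{s^\circ}^{\pi,\nu}\sum_{t<\tau}(u-r_t)\le0\qquad\text{for all }\nu,\tau.\tag{2}$$

Constant stopping times give $g^*\ge u$, and Lemma 9.1 gives $g^*\le\liminf_{\gamma\to1}U_\gamma$. Thus $U_\gamma\to u=g^*$, and (2) says that $D^\pi(s^\circ)=0$. ∎

**Lemma 9.3.** *The family $\mathcal G^*$ is a shield, and $\mathcal H<\infty$. There is a plan on $\mathcal G^*$ with $D^{\pi_C}(s)\le\mathcal H$ whenever $s\in C\in\mathcal G^*$. For every $\gamma$, its level is at least $\frac{g^*}{1-\gamma}-\mathcal H$.*

*Proof.* The family is nonempty by Lemma 9.2, and it is closed under taking nonempty subsets.

Let $\pi$ have finite regret on $C$. Take $s\in C$, $o\in B(s)$, an action with $\pi(a\mid o)>0$, and $s'\in\mathrm{succ}(s,a)$. Choose $p\in\mathcal P_s^a$ with $p(s')>0$. The adversary can display $o$, answer $a$ with $p$, and stop at time 1 unless $(a_0,s_1)=(a,s')$. Hence

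$$D^\pi(s)\ge-1+\pi(a\mid o)\,p(s')\,D^{\pi^{oa}}(s').$$

It follows that $\pi^{oa}$ has finite regret on $\Phi(C,o,a)$. So $\mathcal G^*$ is a shield, and by induction $\pi$ is safe from $C$.

Regret is a supremum of continuous functions of $\pi$, so the minima in Definition 3.4 are attained. Let $\pi_C$ attain them. Since $\mathcal G^*$ is finite, $\mathcal H<\infty$.

For bounded $x_t$ we have $\sum_t\gamma^tx_t=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{t<n}x_t$. Taking $x_t=g^*-r_t$ gives $V_\gamma^\pi(s)\ge\frac{g^*}{1-\gamma}-D^\pi(s)$, which bounds the level. ∎

**Lemma 9.4.** *Under Assumption 3.1, every shield contains every singleton.*

*Proof.* Let $X$ be the union of the members of the shield. For $s\in X$, the set $\{s\}$ is a member. An action $f(s)$ allowed at $\{s\}$ for some observation satisfies $\mathrm{succ}(s,f(s))\subseteq X$. Extend $f$ arbitrarily to $\mathcal S$. Then $X$ is a nonempty closed set of an irreducible chain, so $X=\mathcal S$. ∎

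**Lemma 9.5.** *If a plan has level $\ell_\gamma$ and its shield contains $\{s\}$, then its restart policy has $g^{\hat\pi}(s)\ge(1-\gamma)\ell_\gamma$.*

*Proof.* By induction, $s_t\in C_t\in\mathcal G$, and the current policy is safe from $C_t$. Let $W_t$ be the discounted value of that policy at $s_t$. Let $W'_{t+1}$ be the value of its continuation at $s_{t+1}$, before the restart coin is tossed.

Against any adversary, (1) gives $\mathbb EW_t\le\mathbb Er_t+\gamma\mathbb EW'_{t+1}$. A restart produces a value of at least $\ell_\gamma$, so

$$\mathbb EW_{t+1}\ge\gamma\mathbb EW'_{t+1}+(1-\gamma)\ell_\gamma\ge\mathbb EW_t-\mathbb Er_t+(1-\gamma)\ell_\gamma.$$

Summing gives $\sum_{t<T}\mathbb Er_t\ge T(1-\gamma)\ell_\gamma-\frac1{1-\gamma}$. ∎

*Proof of Theorem 3.5.* By Lemmas 9.3 and 9.4, every state $s$ has a policy with regret at most $\mathcal H$. This gives the policy in (ii) and the equality $g^*(s)=g^*$. It also gives

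$$g^*-(1-\gamma)\mathcal H\le(1-\gamma)V_\gamma^*(s)\le U_\gamma,$$

so (i) follows from Lemma 9.2.

By Lemma 9.3, an $\epsilon_\gamma$-optimal plan has level at least $\frac{g^*}{1-\gamma}-\mathcal H-\epsilon_\gamma$. Lemmas 9.4 and 9.5 then give (iii).

It remains to construct the adversary in (ii). Let $v_T(s)=\max_\pi\inf_\nu\mathbb E_s^{\pi,\nu}\sum_{t<T}r_t$. Lemmas 9.1 and 9.2 give $v_T(s)\le Tg^*+o(T)$.

In the $T$-step game the agent has finitely many pure strategies. By the minimax theorem, one randomized adversary holds every policy to $v_T(s)+1$. Play these adversaries in consecutive blocks of lengths $1,2,3,\dots$, each from the current state. The expected reward in the first $n$ steps is then at most $ng^*+o(n)$. ∎

## 10. Proof of Theorem 4.1

The main step shows that a policy with small regret tolerates perturbations of the kernel.

**Lemma 10.1.** *Let $g^*$ and $D^\pi$ refer to the kernel $\mathsf P$. Let $\mathcal Q$ be an uncertainty set with $\mathrm{He}^2(q,\mathsf P_s^a)\le\xi$ for all $s,a$ and $q\in\mathcal Q_s^a$. For $T\ge2$ and $\gamma=\frac{T-1}{T+1}$, the discounted value under $\mathcal Q$ satisfies*

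$$V^\pi_{\gamma,\mathcal Q}(s)\ge\frac{g^*-5T\xi}{1-\gamma}-2D^\pi(s).$$

*Proof.* **Step 1: a bounded potential.** Put $\lambda=1-1/T$. Under $\mathsf P$, define for every policy and state

$$d^\pi(s)=\sup_{\nu,\tau}\mathbb E_s^{\pi,\nu}\sum_{t<\tau}\lambda^t(g^*-r_t)\in[0,T].$$

The sum is a mixture of the undiscounted sums stopped at $\tau\wedge n$, $n\ge1$. Hence $d^\pi\le D^\pi$.

Fix $o\in B(s)$, and write

$$d=d^\pi(s),\qquad\bar r=\sum_a\pi(a\mid o)\,r(s,a),\qquad\bar d=\sum_a\pi(a\mid o)\,\mathsf P_s^ad^{\pi^{oa}}.$$

The adversary can display $o$ and then continue nearly optimally. This gives

$$\lambda\bar d-d\le\bar r-g^*.\tag{3}$$

Let $\psi(x)=x-x^2/(4T)$. On $[0,T]$ this function is concave, increasing and 1-Lipschitz, and $\psi(x)\ge3x/4$.

**Step 2: change of kernel.** Let $p=\mathsf P_s^a$ and $q\in\mathcal Q_s^a$. For $f:\mathcal S\to[0,T]$, put $\tilde f=f-pf$. By the Cauchy–Schwarz inequality,

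$$\begin{aligned}(q-p)f&=\sum(\sqrt q-\sqrt p)^2\tilde f+2\sum(\sqrt q-\sqrt p)\sqrt p\,\tilde f\\&\le T\xi+2\sqrt{\xi\operatorname{Var}_pf}\ \le\ 5T\xi+\frac{\operatorname{Var}_pf}{4T}.\end{aligned}$$

Take $f=\psi(d')$ with $d'=d^{\pi^{oa}}$. Then $pf=\psi(pd')-\operatorname{Var}_p(d')/(4T)$ and $\operatorname{Var}_pf\le\operatorname{Var}_pd'$. The variance terms cancel, leaving

$$q\,\psi(d')\le\psi(pd')+5T\xi.\tag{4}$$

**Step 3: drift.** Use concavity with $\psi(0)=0$, then (3), and finally $\psi'(d)=1-\frac d{2T}$ with $|\bar r-g^*|\le1$:

$$\lambda\psi(\bar d)\le\psi(\lambda\bar d)\le\psi(d)+\psi'(d)(\bar r-g^*)\le\Big(1+\frac1T\Big)\psi(d)+\bar r-g^*.\tag{5}$$

Consider any play under $\mathcal Q$. Let $\pi_t$ be the current continuation of $\pi$, and put $W_t=\psi(d^{\pi_t}(s_t))$. Average (4) over actions, apply Jensen's inequality, and use (5). Since $\lambda=(1+1/T)\gamma$, the result is

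$$g^*-5T\xi-\mathbb Er_t\le\Big(1+\frac1T\Big)\big(\mathbb EW_t-\gamma\mathbb EW_{t+1}\big).$$

Multiply by $\gamma^t$ and sum over $t$. The right side telescopes to $(1+1/T)W_0\le2D^\pi(s)$. ∎

*Proof of Theorem 4.1.* For an empirical distribution $\hat p$ of $N$ samples,

$$\Pr\big(\mathrm{KL}(\hat p\,\|\,p)>\rho\big)\le(N+1)^Se^{-N\rho}$$

(Cover & Thomas, 2006, Theorem 11.2.1). Also $\mathrm{He}^2\le\mathrm{KL}$. A positive entry of $\mathsf P$ goes unsampled with probability at most $e^{-Np_{\min}}$. By a union bound, with probability at least $1-\delta$, all supports are correct and $\mathsf P\in\hat{\mathcal P}$. We work on this event.

The true and empirical models have the same map $\mathrm{succ}$, and hence the same plans. By the triangle inequality, $\hat{\mathcal P}$ satisfies the hypothesis of Lemma 10.1 with $\xi=4\rho$. Apply that lemma to the plan of Lemma 9.3. Since $1-\gamma_T\le2/T$,

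$$(1-\gamma_T)\hat\ell_T\ge g^*-20T\rho-\frac{2(2\mathcal H+1)}T\ge g^*-20T\rho-\frac{6H}T.$$

Take the power of two $T\in[12H/\epsilon,24H/\epsilon)$, which is at most $N$. As $\rho\le\epsilon^2/(960H)$, the right side is at least $g^*-\epsilon$.

The selected plan has at least this score. By Lemmas 9.4 and 9.5, its restart policy earns at least $g^*-\epsilon$ under $\hat{\mathcal P}$, and therefore under $\mathsf P$. ∎

## 11. Proof of Theorem 4.2

**Construction.** Write $S=4n+4$, $L=(H-1)/2\ge2$ and $\eta=50\epsilon\le1/2$. The models are indexed by $\sigma\in\{\pm1\}^n$, extended by $\sigma_{-y}=-\sigma_y$.

The states are $x_\theta$, $(y,\theta)$, good and bad, where $\theta\in\{\pm1\}$ and $y\in\{\pm1,\dots,\pm n\}$. The observation hides $\theta$ and does not distinguish good from bad. It reveals everything else. The actions are $\pm1$, duplicated if $A>2$. The reward is 1 at good and 0 elsewhere. The transitions are as follows:

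- The state $x_\theta$ moves to $(y,\theta)$ with probability $(1+\eta\theta\sigma_y)/(2nL)$, and otherwise stays.
- Under action $a$, the state $(y,\theta)$ moves to good with probability $\frac12+\frac14a\theta$, and otherwise to bad.
- The states good and bad move to each $x_\theta$ with probability $1/(2L)$, and otherwise stay.

Assumption 3.1 holds, and $p_{\min}\ge1/(SH)$. Start at good.

**Values and span.** The law of the observations depends on neither $\sigma$ nor the actions. Given the agent's history at $(y,\theta)$, the mean of $\theta$ is $\eta\sigma_y$. The long-run fraction of time spent in good or bad is $\kappa=L/(2L+1)\ge2/5$. Every gain therefore lies between $\kappa(\frac12-\frac\eta4)$ and $g^*=\kappa(\frac12+\frac\eta4)$, and the rule $a=\sigma_y$ is optimal.

Under this rule the chain regenerates on leaving good or bad. From any state, regeneration takes at most $2L+1=H$ steps in expectation. The expected sum of $r_t-g^*$ until regeneration is a bias function, with values in $[-g^*H,(1-g^*)H]$. By optional stopping, the rule has regret at most $H$ at every state. So $\mathcal H\le H$.

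**Information bound.** Draw $\sigma$ uniformly. Flipping one coordinate of $\sigma$ changes the law of the data by a KL divergence of

$$\frac{2N}{nL}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{6N\eta^2}{nL}.$$

Suppose that $N\le nL/(48\eta^2)$. By Pinsker's inequality, the corresponding total variation distance is at most $1/4$. The observations at deployment are independent of $\sigma$ and of the data. Given these observations, every decision therefore has $\mathbb E[a\sigma_y]\le1/4$. By Fatou's lemma, the expected loss in gain is at least $\frac3{16}\kappa\eta$.

The loss never exceeds $\kappa\eta/2$. A successful learner would thus have expected loss at most $\epsilon+\kappa\eta/8$, which is less than $\frac3{16}\kappa\eta$. Hence $N>nL/(48\eta^2)\ge cSH/\epsilon^2$. ∎

## 12. Proof of Theorem 5.1

The model stores the state of $\Gamma$ in encrypted form. The agent can accumulate the key from its observations, but the chain itself forgets the key. An authentication check makes it unprofitable for the agent to misreport the key.

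### 12.1. Construction

Let $\omega:K\to\Omega$ be the observation map of $\Gamma$. Choose an integer $J$ and kernels $Q(\cdot\mid k,a,j)\in\mathcal P_k^a$, $j\in\mathbb Z_J$, such that at each $k$ every selection $a\mapsto p_a\in\mathcal P_k^a$ arises from some $j$. The adversary in $\Gamma$ may equivalently choose $j$ in secret before the agent acts.

Take a prime $q\ge\max\{7,|K|\}$, identify $K$ with a subset of $\mathbb F_q$, and fix $k_0\in K$. A *plaintext* $(k,\mu,e,z)\in\mathbb F_q^4$ is *valid* if $k\in K$ and $e=\mu^3+k\mu$.

A state in $\mathcal S$ is a tuple

$$(b,u,x,y,m,w)\in\{\text{idle},\text{work}\}\times\mathbb F_q^4\times\Omega\times\mathbb F_q^4\times\mathbb Z_J\times\mathbb F_q^{\mathbb Z_J}.$$

Its components are a mode, a pad, a message, a ciphertext, a mask and a list of passwords. Its attack set is $\{(b,u,x,i,w_i):i\in\mathbb Z_J\}$. The entry states share one further observation.

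An action is a tuple $(a,\kappa,i,v)$. It consists of an action of $\Gamma$, a key $\kappa\in\mathbb F_q^4$, an index $i\in\mathbb Z_J$ and a password $v\in\mathbb F_q$.

Let $\Lambda_{k,z}$ be the law of the state obtained by drawing $b,u,m,w,\mu$ independently and uniformly, and setting

$$x=\omega(k),\qquad y=(k,\mu,\mu^3+k\mu,z)+u.$$

The rewards and transitions are as follows.

- **Entry.** At $\mathrm{in}_k$ the reward is 0, and the next state has law $\Lambda_{k,0}$.
- **Idle.** The reward is 0. The components $b',u',x',m',w'$ are fresh and uniform, and $y'=y+u'$.
- **Work.** Write $y-\kappa=(k,\mu,e,z)$. The action is *accepted* if this plaintext is valid and $v=w_i$.
  - If it is accepted, the reward is $r(k,a)\mathbf 1\{z=0\}$. The next state has law $\Lambda_{k',z}$, where $k'\sim Q(\cdot\mid k,a,i-m)$.
  - Otherwise the reward is 0. The next state has law $\Lambda_{k_0,z'}$, where $z'$ is fresh and uniform.

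From any state, $y_1$ is uniform, and $b_1$ is independently idle with probability $1/2$. Conditional on $b_1$ being idle, $s_2$ is uniform on $\mathcal S$. This proves (i).

### 12.2. Transfer of Strategies

Number the work steps $0,1,2,\dots$, and let $R_n$ be the reward at work step $n$.

**Lemma 12.1.** *Start $M(\Gamma)$ from $\Lambda_{k,z}$ and $\Gamma$ from $k$. The following hold whenever the modes are i.i.d. with any work probability in $(0,1)$.*

*(a) Let $z=0$. For every policy $\varphi$ of $\Gamma$, there is a policy $\pi$ of $M(\Gamma)$ such that every adversary against $\pi$ is matched by one against $\varphi$ with $\mathbb ER_n=\mathbb Er_n^\Gamma$ for all $n$.*

*(b) For every policy $\pi$ of $M(\Gamma)$, there is a policy $\varphi$ of $\Gamma$ such that every adversary against $\varphi$ is matched by one against $\pi$ with $\mathbb ER_n\le\mathbb Er_n^\Gamma$ for all $n$. The policy $\varphi$ does not depend on $k$, $z$ or $Q$.*

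*Proof.* Let $\kappa^*$ be the sum of the pads displayed after the previous work step, or from the start if there was none. The agent knows $\kappa^*$, and $y-\kappa^*$ is the most recently generated plaintext.

(a) At each work step, $\pi$ submits $\kappa^*$ and repeats the displayed pair $(i,w_i)$. It chooses $a$ by running $\varphi$ on the first message and on the messages that directly follow work steps.

Every action is accepted, and $z$ remains 0. The plaintexts follow a play of $\Gamma$ in which the adversary chooses $j=i-m$. Everything else that the adversary sees is a function of this play and of independent noise.

(b) Call an action at a work step *faithful* if it repeats the displayed pair and its key agrees with $\kappa^*$ in the first three coordinates.

The policy $\varphi$ runs $\pi$ internally. It generates the modes, the pads, the messages that follow idle steps, and uniform pairs $(i,w_i)$. It takes the remaining messages from $\Gamma$. It plays the component $a$ of each faithful action. From the first unfaithful action on, it plays a fixed action.

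Given an adversary in $\Gamma$, define one in $M(\Gamma)$ as follows. At a work step it displays $i=j+m$, where $j$ is the choice prescribed in $\Gamma$. At idle steps, and after an unfaithful action, it displays $i=m$.

Since $m$ and $w$ are fresh, the displayed pair is uniform and independent of the past and of $j$. The two plays can therefore be coupled until the first unfaithful action. Before that action, $R_n\le r_n^\Gamma$.

Now condition on the agent's history through its first unfaithful action, and on the play of $\Gamma$ so far. The current $\mu$ and the undisplayed passwords are still uniform. An altered pair is accepted with probability at most $1/q$.

Suppose instead that the key shifts $(k,\mu,e)$ by $(\delta_1,\delta_2,\delta_3)\ne0$. Acceptance then requires

$$(\mu+\delta_2)^3+(k+\delta_1)(\mu+\delta_2)-\mu^3-k\mu-\delta_3=0.$$

As a polynomial in $\mu$, the left side has leading term $3\delta_2\mu^2$ if $\delta_2\ne0$. Otherwise it equals $\delta_1\mu-\delta_3$. In both cases it is nonzero and has degree at most 2, so acceptance has probability at most $2/q$.

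After a rejection, $z$ is uniform. Later it is only shifted or redrawn, and it affects neither the observations nor acceptance. So each later work step has expected reward at most $1/q$.

From the first unfaithful action on, the conditional mean of $R_n$ is thus at most $3/q<1/2$. This is below every reward of $\Gamma$. ∎

### 12.3. Change of Time

Start at $\mathrm{in}_k$, and let $t_n$ be the time of work step $n$. Let $\tilde{\mathbb E}$ refer to modes that are idle with probability $\gamma/2$. Through time $t_n$, the likelihood ratio of the fair modes to these modes is $\gamma^{-(t_n-n-1)}(2-\gamma)^{-(n+1)}$. Hence

$$\mathbb E\sum_t\gamma^tr_t=\sum_n\mathbb E[\gamma^{t_n}R_n]=\beta\sum_n\beta^n\,\tilde{\mathbb E}R_n.$$

Lemma 12.1, applied to these modes, gives (ii).

With fair modes, the number of work steps before time $T$ differs from $T/2$ by $\mathcal O(\sqrt T)$ in expected absolute value. So

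$$\mathbb E\sum_{t<T}r_t=\sum_{n<T/2}\mathbb ER_n+\mathcal O(\sqrt T).\tag{6}$$

Lemma 12.1 now gives (iii). ∎

## 13. Proof of Theorem 5.2

We describe two games with a single observation and raw rewards in $[0,1]$. We apply Theorem 5.1 after the rescaling $r\mapsto(1+r)/2$.

**The gap.** We use a blind version of the Big Match (Blackwell & Ferguson, 1968). The start state $k$ pays 0, and the adversary moves it to $L$ or $R$. At these two states the agent stops or continues:

- Continuing pays 0 at $L$ and 1 at $R$. The adversary then selects $L$ or $R$ again.
- Stopping pays 1 now and forever at $L$, and 0 now and forever at $R$.

Suppose that the agent stops with probability $x=\frac{1-\beta}{2-\beta}$ at each step. Its normalized discounted value is $1/2$ at both $L$ and $R$, because

$$x+(1-x)\tfrac\beta2=(1-x)\big(1-\tfrac\beta2\big)=\tfrac12.$$

After rescaling, $\liminf_{\beta\to1}(1-\beta)V^*_{\beta,\Gamma}(k)\ge3/4$. Since $(1-\gamma)\beta/(1-\beta)=\gamma/2$, Theorem 5.1(ii) gives the bound $3/8$ at $s_0=\mathrm{in}_k$.

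For any policy, the law of the stopping time $\tau$ does not depend on the adversary. Selecting $R$ before time $n$, and $L$ from then on, limits the raw average reward to $\Pr(n\le\tau<\infty)$. This tends to 0 as $n\to\infty$. So every policy has rescaled gain $1/2$, and Theorem 5.1(iii) gives $g^*(s_0)=1/4$.

**Undecidability.** We use the following result (Madani et al., 2003). Given a rational probabilistic automaton, it is undecidable whether some word is accepted with probability above $0.95$ or no word is accepted with probability above $0.05$, even when one of the two is promised.

Let the agent feed letters to the automaton from its initial state $k$, and let it stop at a time of its choice. It then receives raw reward 1 forever if the automaton accepts. All other raw rewards are 0. If $\alpha$ is the supremum of the acceptance probabilities, Theorem 5.1(iii) gives $g^*(\mathrm{in}_k)=(1+\alpha)/4$. The values in the two cases differ by more than $1/5$. ∎

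## 14. Proof of Theorem 5.3

### 14.1. Two Games

Let $t_1=8$, $t_{i+1}=2^{t_i-2}$ and $\delta=4/\sqrt{t_n}$. By induction, $t_i\ge\mathrm{tow}(i+1)+3$. Since $t_3=2^{62}$, we have $\delta\le2^{-29}$.

For $\zeta\in\{0,\delta\}$, define a game $\Gamma_\zeta$. A state consists of a bit $\theta$, a floor $i\in\{0,\dots,n\}$, and a flag in $\{0,1\}$. The agent sees the floor, and it sees the flag only on floor $n$. An action is *wait* or *go*, together with a guess $\hat\theta$.

- On floor $i<n$, *wait* sets the flag to 1 with probability $1/2$, and otherwise leaves it unchanged.
- On floor $i<n$, *go* leads to floor 0 if the flag is 1. Otherwise it *fails* and leads to floor $i+1$. In both cases the new flag is 0.
- On floor $n$, *go* leads to floor 0 with flag 0.
- On floor $n$, *wait* redraws the flag. The new flag has mean $1/2$ if $\theta=0$. If $\theta=1$, the adversary chooses its mean from $\{\frac12+\zeta,\frac34\}$.

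A failure on floor $n-1$ is called a *fall*. A fall redraws $\theta$ uniformly, and nothing else changes $\theta$. The raw reward is $\mathbf 1\{\text{go}\}-4\cdot\mathbf 1\{\hat\theta\ne\theta\}$ on floor 0, and $-1$ on all other floors.

**Lemma 14.1.** *From floor 0 with flag 0 and known $\theta$, the agent can guarantee raw gain $0$ in $\Gamma_0$ and $1/12$ in $\Gamma_\delta$.*

*Proof.* Waiting forever with the correct guess earns 0.

In $\Gamma_\delta$, let the agent go after 4 waits on floor 0, after $t_i-2$ waits on floor $i$ for $0<i<n$, and after $t_n-1$ waits on floor $n$. On leaving floor $n$, it sets $\hat\theta=1$ exactly when the mean of the new flags exceeds $\frac12+\frac\delta2$. By the Azuma–Hoeffding inequality, this guess is wrong with probability at most $e^{-(t_n-1)\delta^2/2}\le1/600$ against any adversary. The bound also holds given the sequence of floors, which is determined by independent coins.

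The expected time from entering floor $i\ge1$ to returning to floor 0 is $t_i$. This is clear for $i=n$, and follows for smaller $i$ from

$$(t_i-1)+2^{-(t_i-2)}t_{i+1}=t_i.$$

A cycle therefore spends 5 steps on floor 0 and, on average, $t_1/16=1/2$ steps elsewhere. Apart from wrong guesses, its expected reward is $1/2$. By the renewal-reward theorem, the gain is at least $\frac1{11}-\frac4{600}>\frac1{12}$. ∎

**Lemma 14.2.** *For every policy $\varphi$ and state $k$, the raw gains satisfy $\bar g^\varphi_{\Gamma_0}(k)+\bar g^\varphi_{\Gamma_\delta}(k)\le0$.*

*Proof.* Let the adversary choose $3/4$ until the first fall. Until then the two games have the same law. Let $p$ be the probability that a fall ever occurs.

For $i<n$, let $N_i$ be the expected number of *go* actions on floor $i$ that occur before time $T$ and no later than the first fall. Put $N_n=0$, and fix $m\ge1$.

At most $T/m$ of these actions follow $m$ or more waits in the same visit. Every visit except possibly the initial one begins with flag 0, and reveals nothing about the flag. So, apart from the initial visit, each remaining action fails with conditional probability at least $2^{-m}$.

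For $i<n-1$, every counted failure except possibly the last is followed by a counted *go* on floor $i+1$. For $i=n-1$, at most one failure is counted. Thus

$$N_i\le1+T/m+2^m(N_{i+1}+1).$$

Since $m$ is arbitrary, downward induction gives $N_i=o(T)$ for all $i$. The expected reward collected before time $T$ and no later than the first fall is at most $N_0=o(T)$.

In $\Gamma_\delta$, later rewards are at most 1, so $\bar g^\varphi_{\Gamma_\delta}(k)\le p$.

In $\Gamma_0$, let the adversary choose $1/2$ after the first fall. Then $\theta$ remains a fair coin given the agent's history, and each later step has expected reward at most $-1$. So $\bar g^\varphi_{\Gamma_0}(k)\le-p$. ∎

### 14.2. The Lower Bound

Rescale the rewards by $r\mapsto(r+9)/10$, and let $M_\zeta$ be the restriction of $M(\Gamma_\zeta)$ to $\mathcal S$. Here $|K|=4(n+1)$, $|\Omega|=n+2$ and $J=4$, and we may take $q\le2|K|$. Hence $S=8(n+2)q^{12}=\mathcal O(n^{13})$ and $A=16q^5$.

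The positive entries of $Q$ are at least $1/4$, and it follows that $p_{\min}\ge1/S$. The two kernels have the same supports, and corresponding rows differ by at most $\delta$ in total variation.

By Theorem 3.5(ii), the value of an entry state is at most the common value $g_\zeta^*$ of the states in $\mathcal S$. Lemma 14.1 and Theorem 5.1(iii) therefore give

$$g_0^*+g_\delta^*\ge\frac9{10}+\frac1{240}.$$

Fix an initial work state $s$ and a policy $\pi$, and let the adversary display a fixed observation first. Given the first action $\alpha$, the next state is drawn from a mixture of laws $\Lambda_{k',z'}$. The adversary can read $k'$ from that state. By Lemma 12.1(b) and (6),

$$\bar g_\zeta^\pi(s)\le\tfrac12\,\mathbb E_\zeta\big[\bar g_{\Gamma_\zeta}^{\varphi_\alpha}(k')\big],$$

where the policies $\varphi_\alpha$ do not depend on $\zeta$. The laws of $(\alpha,k')$ in the two models differ by at most $\delta$ in total variation. After rescaling, Lemma 14.2 gives

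$$g_0^\pi(s)+g_\delta^\pi(s)\le\frac9{10}+\delta.$$

Since $\frac1{240}-\delta>\frac2{500}$, no policy is $\frac1{500}$-optimal in both models.

The output laws of a successful learner in the two models must therefore differ by at least $1/3$ in total variation. With $N_{\rm tot}$ adaptive samples, a coupling bounds this distance by $N_{\rm tot}\delta$. Hence

$$N_{\rm tot}\ge\frac1{3\delta}=\frac{\sqrt{t_n}}{12}\ge\frac{2^{\mathrm{tow}(n)/2}}{12}\ge\mathrm{tow}(n),$$

where the last step uses $\mathrm{tow}(n)\ge16$. ∎
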